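\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\bP}{\bar\Phi}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Autoregressive process with gaussian dependence and non-gaussian innovations. The sharp memory exponent.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the Markov process $Y_t=\phi Y_{t-1}+\xi_t$, $|\phi|<1$, where $Y_{t-1}$ and $\xi_t$ are linked by a gaussian copula with parameter $\rho$. The innovations may have any centered law with all moments finite and a nonzero absolutely continuous part. If $\phi\rho>0$, we prove that the autocorrelations and the $\beta$-mixing coefficients at lag $k$ are at most $k^{-(1-\rho^2)/\rho^2+o(1)}$, and that gaussian innovations clipped at any level attain this exponent. If $\phi\rho\le0$, they decay faster than any power. For the stationary clipped process with $\phi\rho>0$ and $\rho^2>1/2$, the bias-corrected OLS estimator is not $\sqrt T$-consistent and has a stable limit of index $1/\rho^2$.
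\end{abstract}

\section{Introduction}

In this paper we ask how far the asymptotic theory of the autoregressive process with dependent innovations extends beyond gaussian margins. The process is $Y_t=\phi Y_{t-1}+\xi_t$, with $|\phi|<1$. It is markovian, its innovations are identically distributed, and every pair $(Y_{t-1},\xi_t)$ has a gaussian copula with parameter $\rho$.

The model belongs to the convolution based class of Cherubini et al.\ (2011, 2016). For gaussian innovations, Gobbi and Mulinacci (2017) prove that the limit autocorrelations decay geometrically, that the process is $\beta$-mixing, and that an infeasible correction of the ordinary least squares (OLS) estimator is $\sqrt T$-asymptotically normal. General criteria for geometric mixing (Beare, 2010, Longla and Peligrad, 2012, Gobbi and Mulinacci, 2020) concern the copula of $(Y_{t-1},Y_t)$. When that copula is gaussian, a stationary chain has short memory whatever its margin (see also Ibragimov and Lentzas, 2017). One might expect the same when the gaussian copula is placed on $(Y_{t-1},\xi_t)$.

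We show that this is false, and we find the worst case. Consider centered innovations with all moments finite and a nonzero absolutely continuous part, and for $\rho\ne0$ put
$$a=\frac{1-\rho^2}{\rho^2}.$$
If $\phi\rho>0$, the autocorrelations and the mixing coefficients are always at most $k^{-a+o(1)}$. The exponent does not depend on $\phi$, and it is attained by gaussian innovations clipped at an arbitrarily high level, as well as by some absolutely continuous laws. If $\phi\rho\le0$, the decay is faster than any power. Hence, for the stationary process, the $\sqrt T$ limit theorem extends to all these innovation laws when $\phi\rho\le0$ or $\rho^2<1/2$. When $\phi\rho>0$ and $\rho^2>1/2$ it does not: the clipped process has long memory, and the estimator has a stable limit although the observations are bounded.

The mechanism behind the examples is intermittency, and the closest work we know comes from dynamical systems. For two-valued innovations and $0<\phi\le1/2$, the ranks of the stationary process move along the inverse branches of the expanding factor of a generalized baker's transformation. For such maps, when the cut function behaves like a power at the endpoints, Bose and Murray (2013) obtain sharp polynomial decay of correlations and Chart (2016) obtains stable limits (see also Gou\"ezel, 2004). Recursion (\ref{psi}) below is the one they use near a neutral fixed point. Their results rely on two explicit branches with disjoint images. For our innovation laws there is a continuum of overlapping branches, and the transition law depends on marginal distributions that are not explicit. The main new step is Lemma \ref{descent}, which bounds the time needed to leave the tails for every such law.

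Section \ref{sec2} defines the process and collects some inequalities. Section \ref{sec3} contains the lower bound, the matching upper bound and the exact asymptotics of the clipped example. Section \ref{sec4} deals with the estimator, and Section \ref{sec5} lists what remains open.

\section{The model}\label{sec2}

We call a distribution function $F$ \emph{admissible} if it has zero mean, finite moments of all orders and a nonzero absolutely continuous part. Without the last condition, mixing can fail even for independent innovations (Andrews, 1984). Let $\Phi$ be the standard normal distribution function, $\bP=1-\Phi$, and $C_\rho$ the gaussian copula.

\begin{definition}
Let $|\phi|<1$, $|\rho|<1$ and let $F$ be admissible. A dependent innovations AR(1) process (DI-AR(1)) is a Markov process $Y_t=\phi Y_{t-1}+\xi_t$, $t\ge1$, such that $Y_0$ has finite moments of all orders and
$$\PP(Y_{t-1}\le y,\ \xi_t\le x)=C_\rho(G_{t-1}(y),F(x)),$$
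where $G_t$ is the distribution function of $Y_t$.
\end{definition}

Gobbi and Mulinacci (2017) take $F$ gaussian and $Y_0=0$. The definition determines the law of the process from $G_0$, also in the presence of atoms, and we use the following realization. Let $Y_0$, $\varepsilon_t\sim N(0,1)$ and $U_t$ uniform on $(0,1)$ be independent. Put $s=\sqrt{1-\rho^2}$, $h=F^{-1}\circ\Phi$, $g_t=G_t^{-1}\circ\Phi$, and
\begin{equation}\label{real}
\begin{gathered}
\Phi(Z_t)=(1-U_t)G_t(Y_t-)+U_tG_t(Y_t),\\
W_{t+1}=\rho Z_t+s\varepsilon_{t+1},\qquad \xi_{t+1}=h(W_{t+1}).
\end{gathered}
\end{equation}
The first line is the distributional transform (R\"uschendorf, 2009), so $Z_t\sim N(0,1)$ and $Y_t=g_t(Z_t)$ a.s. The sequence $(Z_t)_t$ is a Markov chain for the filtration $\FF_t$ generated by $Y_0$ and the $\varepsilon_u,U_u$ with $u\le t$.

Statements about random variables hold almost surely. Positive constants $c,C$ may depend on $\phi,\rho,F,G_0$, but never on $t$. We often use $\log\bP(z)=-z^2/2+O(\log z)$ as $z\to\infty$, and
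\begin{equation}\label{tail}
\bP(z+u)\le e^{-uz-u^2/2}\,\bP(z),\qquad u\ge0.
\end{equation}

\begin{proposition}\label{stat}
Exactly one initial law $G$ with all moments finite makes the process stationary. It is centered, has variance $\bar V^2>0$, and is continuous if $\phi\ne0$. For every DI-AR(1) process, $\sup_t\EE|Y_t|^q<\infty$ for all $q\ge1$, and
$$\eta_k=\lim_{t\to\infty}\operatorname{corr}(Y_t,Y_{t+k})$$
exists and equals the autocorrelation of the stationary process.
\end{proposition}

\begin{proof}
The map $G_t\mapsto G_{t+1}$ sends the law of $g_t(Z_t)$ to that of $\phi g_t(Z_t)+h(W_{t+1})$. The Wasserstein distance of order $q$ is the $L^q$ distance between quantile functions, so this map is a $|\phi|$-contraction for every $q\ge1$. This gives the fixed point $G$, the convergence $G_t\to G$ and the moment bounds. Clearly $G$ is centered. If $\phi=0$, then $G=F$ and the process is stationary from time $1$.

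Let $\phi\ne0$, and let $A$ and $B$ be the sets of atoms of $G$ and $F$. In the stationary process, the law of $\xi_1$ given $Y_0$ is equivalent to $F$. So $Y_1\in A$ forces $\xi_1\in B$, and then $Y_0\in A$, because $Y_0$ lies in a countable set. Thus $\PP(Y_0\in A)\le\PP(Y_0\in A,\xi_1\in B)$. Since $\PP(\xi_1\in B\mid Y_0)<1$, the set $A$ is empty.

Consequently $G_t\to G$ uniformly. Generate $(Y_t,\dots,Y_{t+k})$ and the stationary vector by (\ref{real}) from the same initial $Z$ and the same noise. As $h$ has only countably many discontinuities, induction on $k$ gives convergence in probability. The moment bounds then give convergence of the correlations.
\end{proof}

The model has two symmetries. \emph{Reflection} replaces $(Y_t,Z_t,W_t)$ by its negative and preserves $(\phi,\rho)$. \emph{Alternation} multiplies it by $(-1)^t$. This changes $(\phi,\rho)$ into $(-\phi,-\rho)$ and $h$ into $h_t(w)=(-1)^th((-1)^tw)$. We may therefore assume $\phi\ge0$, provided we allow $\xi_t=h_t(W_t)$ with $h_t$ nondecreasing and depending on the parity of $t$. Write $J(z,w)=\PP(Z_t\ge z,W_{t+1}\ge w)$, which does not depend on $t$.

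\begin{lemma}\label{basic}
Let $\phi\ge0$.
\begin{enumerate}
\item[(i)] If $\PP(Y_t\ge y)\ge\bP(z)$, then $\PP(Y_{t+1}\ge\phi y+h_{t+1}(w))\ge J(z,w)$.
\item[(ii)] If $U_{t+1}\in[\frac14,\frac34]$, then
$$\bP(Z_{t+1})\ge\tfrac14J(Z_t,W_{t+1}),\qquad \Phi(Z_{t+1})\ge\tfrac14J(-Z_t,-W_{t+1}).$$
\item[(iii)] If $\rho\ge0$ and $f$ is bounded and nondecreasing, then $\EE[f(Z_{t+n})\mid\FF_t]$ is a nondecreasing function of $Z_t$. Moreover, for all $n\ge0$ and all $x$,
\begin{equation}\label{mono}
\PP(Z_{t+n}>x\mid\FF_t)\le\bP(x)/\bP(Z_t).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the event $\{Y_t\ge y\}$ contains $\{Z_t>z\}$. Taking $y=g_t(z)$ in (i) gives $1-G_{t+1}(Y_{t+1}-)\ge J(Z_t,W_{t+1})$, and (ii) follows from (\ref{real}) and reflection. In (iii), $Z_{t+1}$ is a nondecreasing function of $Z_t$ for fixed noise. In particular $u(z)=\PP(Z_{t+n}>x\mid Z_t=z)$ is nondecreasing, and so $\bP(x)=\EE u(Z_t)\ge u(z)\bP(z)$.
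\end{proof}

\section{Autocorrelations and mixing rates}\label{sec3}

We begin with the examples. Call an admissible law \emph{saturated} if it is symmetric, is carried by an interval $[-L,L]$, and satisfies
$$\PP(\xi_1\ge L-e^{-n})=n^{-o(1)},\qquad n\to\infty.$$
The main instance is the \emph{clipped gaussian} law, $h(w)=\max(-L,\min(w,L))$ with $L>0$. Its total variation distance from $N(0,1)$ is $2\bP(L)$. Atoms are not needed: a symmetric law with a smooth density on $(-L,L)$ and $\PP(\xi_1\ge L-d)\sim c/\log\log(1/d)$ as $d\downarrow0$ is also saturated.

\begin{proposition}\label{lower}
If $\phi\rho>0$ and $F$ is saturated, then $|\eta_k|\ge k^{-a+o(1)}$.
\end{proposition}

\begin{proof}
Consider the stationary process. By uniqueness $G$ is symmetric, so by alternation we may assume $\phi,\rho>0$. Put $\bar y=L/(1-\phi)$ and $D_t=\bar y-Y_t$. Since $G$ is the limit law of the process started at $0$, we have $|Y_t|\le\bar y$. Also
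\begin{equation}\label{dist}
D_t=\phi D_{t-1}+(L-\xi_t)\ge\phi D_{t-1}.
\end{equation}
Define the increasing functions
\begin{equation}\label{psi}
\kappa_w(u)=\bP\Big(\frac{\rho\bP^{-1}(u)-w}{s}\Big),\qquad
\Psi_w(v)=v-\int_0^v\kappa_w(u)\,du=J(\bP^{-1}(v),w).
\end{equation}
Starting from $\PP(D_0\le2\bar y)=1$ and applying Lemma \ref{basic}(i) $n$ times, we get
\begin{equation}\label{iter}
\PP\Big(D_0\le2\bar y\phi^n+\frac{L-h(w)}{1-\phi}\Big)\ge\Psi_w^n(1),
\end{equation}
where $\Psi_w^n$ is the $n$-th iterate. By saturation we can take $w=w_n=o(\sqrt{\log n})$ with $L-h(w)\le L\phi^n$. Let $u$ solve $\kappa_w(u)=1/(2n)$. Then $\Psi_w^n(1)\ge\Psi_w^n(u)\ge u(1-\frac1{2n})^n\ge u/2$, and therefore
\begin{equation}\label{qn}
q_n:=\PP(D_0\le3\bar y\phi^n)\ge\frac12\bP\Big(\frac{w_n+s\bP^{-1}(1/(2n))}{\rho}\Big)=n^{-a+o(1)}.
\end{equation}

For large $k$ there is $j$ with $1\le j\le l=\lceil\log^2k\rceil$ and $q_{(j+1)k}\ge\frac78q_{jk}$. Otherwise $q_{(l+1)k}\le(7/8)^l$, contradicting (\ref{qn}). Put
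$$E=\{D_0\le3\bar y\phi^{jk}\},\qquad E'=\{D_k\le3\bar y\phi^{(j+1)k}\}.$$
By (\ref{dist}), $E'\subset E$, and $Y_0Y_k\ge\bar y^2/2$ on $E'$ for large $k$. Both $Y_0$ and $\EE[Y_k\mid Z_0]$ are odd nondecreasing functions of $Z_0$, so their product is nonnegative. Hence
$$\EE[Y_0Y_k]\ge\EE[Y_0Y_k;E]\ge\Big(\frac7{16}-\frac18\Big)\bar y^2q_{jk}\ge k^{-a+o(1)}.\qedhere$$
\end{proof}

We now show that no admissible law gives a smaller exponent. Let $\beta_k$ be the supremum over $t\ge0$ of the total variation distance between the joint law of $((Y_u)_{u\le t},(Y_u)_{u\ge t+k})$ and the product of its two marginals.

\begin{theorem}\label{main}
Let $(Y_t)_t$ be a DI-AR(1) process with admissible $F$, stationary or not.
\begin{enumerate}
\item[(a)] If $\phi\rho>0$, then $\beta_k\le k^{-a}e^{C\sqrt{\log k}}$ and $|\eta_k|\le k^{-a+o(1)}$.
\item[(b)] If $\phi\rho>0$ and $F$ is saturated, then $\beta_k=k^{-a+o(1)}$ and $|\eta_k|=k^{-a+o(1)}$.
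\item[(c)] If $\phi\rho\le0$, then $\beta_k$ and $\eta_k$ are $O(k^{-q})$ for every $q>0$.
\end{enumerate}
\end{theorem}

The proof needs a normalization and three lemmas. Choose $x_0$ in the support of the absolutely continuous part of $F$, with $\PP(\xi_1<x_0)>0$ and $\PP(\xi_1>x_0)>0$. Subtract $x_0$ from $\xi_t$ and $x_0/(1-\phi)$ from $Y_t$, and then alternate if necessary. This leaves $\beta_k$ unchanged. We now have either $\phi,\rho>0$ or $\phi\ge0\ge\rho$. The point $0$ lies in the support of the absolutely continuous part of the law of each $\xi_t$, and there are $\delta,w_0>0$ with
$$h_t(w_0)\ge3\delta,\qquad h_t(-w_0)\le-3\delta.$$
Reflection preserves these properties. With $K=2\sup_t\EE|Y_t|$, Markov's inequality gives $\PP(|Y_t|\le K)\ge\frac12$ and $|g_t(\pm R)|\le K/\bP(R)$ for $R\ge0$.

We also use the following bound on repeated attempts. Suppose that each of $n$ successive times is ``bad'' with probability at most $b$. At every good time an attempt is made. Given the past it succeeds with probability at least $p$, and its outcome is known at the next time. Then
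\begin{equation}\label{trials}
\PP(\text{no attempt succeeds})\le2b+e^{-pn/2}.
\end{equation}
Indeed, more than half of the times are bad with probability at most $2b$, and the probability that $\lceil n/2\rceil$ attempts are made and all fail is at most $(1-p)^{n/2}$.

The first lemma deals with the center of the distribution.

\begin{lemma}\label{center}
There are $t_0,R_0>0$ such that, for $t\ge t_0$, $Y_t\le\delta$ implies $Z_t\le R_0$ and $Y_t\ge-\delta$ implies $Z_t\ge-R_0$. There are also probability measures $\nu_t$ on $[-\delta,\delta]$ such that, for every $R$, there are $n_0$ and $c\in(0,1)$ with
$$\PP(Y_{t+n}\in\cdot\mid\FF_t)\ge c^n\nu_{t+n}\quad\text{on }\{|Z_t|\le R\},\qquad t\ge t_0,\ n\ge n_0.$$
\end{lemma}

\begin{proof}
Take $t_0\ge1$ with $\phi^{t_0}K\le\delta$. Starting from $\PP(Y_{t-t_0}\ge-K)\ge\frac12$, apply Lemma \ref{basic}(i) $t_0$ times with $w=w_0$. This gives $\PP(Y_t\ge2\delta)\ge c$. Since $\bP(Z_t)\ge1-G_t(Y_t)$, the first implication follows, and the second is its reflection.

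The inequality $|\xi_{t+1}|\le\delta$ forces $|W_{t+1}|\le w_0$. So, on $\{|Z_t|\le R\}$, the conditional law of $\xi_{t+1}$ dominates a constant multiple of its marginal law restricted to $[-\delta,\delta]$. If $|\xi_{t+1}|\le\delta$ and $U_{t+1}\in[\frac14,\frac34]$, Lemma \ref{basic}(ii) bounds $|Z_{t+1}|$ in terms of $R$.

Fix $d\in(0,\delta]$. A fixed number of such steps with $|\xi|\le(1-\phi)d/2$ leads to $|Y|\le d$, with probability bounded below. Every further step with this bound on $\xi$ keeps $|Y|\le d$, and has probability bounded below because now $|Z|\le R_0$. In the last two steps we ask only that $|\xi|\le(1-\phi)\delta$, which keeps $|Y|\le\delta$.

Thus, on $\{|Y_{t+n-2}|\le d\}$, the conditional law of $Y_{t+n}-\phi^2Y_{t+n-2}$ dominates a multiple of the following measure: the image under $(x,x')\mapsto\phi x+x'$ of the product of the two restricted marginal laws. If $\phi=0$ we are done. If $\phi>0$, this measure dominates the convolution of two nonzero, nonnegative, bounded integrable functions. Such a convolution is continuous, hence bounded below on an interval $I\subset[-\delta,\delta]$ that depends only on the parity of $t+n$. Take $d\le|I|/3$ for both parities, and let $\nu_{t+n}$ be uniform on the middle third of $I$.
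\end{proof}

The second lemma is where the exponent comes from. When $Z_t$ is near a high level $R$, a nonpositive innovation has probability about $e^{-R^2/(2a)}$. Asking for several of them in a row would lose the exponent. We show that a single one lowers $Z$ by a fixed proportion, whatever $F$ is.

\begin{lemma}\label{descent}
Let $\phi,\rho>0$. There are $R_1$ and $C$ such that, for all $t$, all $R\ge R_1$ and all $N\ge\exp(R^2/(2a)+CR)$,
$$\PP(|Z_{t+N}|\le R_1\mid\FF_t)\ge\tfrac12\quad\text{on }\{|Z_t|\le R\}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: a lower bound on the marginal tails.} For $w\ge w_0$, extending $h_t$ periodically to all integers $t$, put
$$H=\max(h_0(w),h_1(w))\ge3\delta,\qquad A_u=\sum_{i\ge0}\phi^ih_{u-i}(w)\le\frac H{1-\phi}.$$
Fix $j$ with $\phi^j\big(\frac K{3\delta}+\frac1{1-\phi}\big)\le\frac12$. We claim that there is $\theta\in(0,1)$ such that, for all large $w$ and all $u\ge j$,
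\begin{equation}\label{apriori}
\PP(Y_u\ge A_u-H/2)\ge\bP(\theta w/\rho).
\end{equation}
Since $\rho>0$, we have $J(z,w)\ge\bP(z)\bP((w-\rho z)/s)$. For fixed $\theta\in(0,1)$ this gives
$$-\log J(\theta w/\rho,w)\le\frac{w^2}{2\rho^2}\Big(\theta^2+\frac{(1-\theta)^2}{a}\Big)+O(\log w).$$
The bracket is less than $1$ for $\theta$ close to $1$, and $J$ decreases in $z$. So for every $\theta<1$ there is $\theta'<1$ such that $J(\theta w/\rho,w)\ge\bP(\theta'w/\rho)$ for large $w$. Start from $\PP(Y_{u-j}\ge-K)\ge\bP(0)$ and apply Lemma \ref{basic}(i) $j$ times. The threshold reached is $A_u-\phi^j(A_{u-j}+K)\ge A_u-H/2$, which proves (\ref{apriori}).

\emph{Step 2: one nonpositive innovation.} Let $Z_t\le R$ with $R$ large. Put $w=\rho(R+1)+\sqrt R$ and $m=\lceil R^3\rceil$, and choose $u\in\{t+m-1,t+m\}$ with $h_u(w)=H$. By (\ref{mono}) and (\ref{tail}), the event
$$\{Z_i\le R+1\text{ and }\varepsilon_i\le\sqrt R\text{ for all }t<i<u\}$$
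has conditional probability at least $1-m(e^{-R}+\bP(\sqrt R))\ge\frac12$. On it, $W_i\le w$ for $t<i<u$. This event and $W_u\le-w_0$ occur together with conditional probability at least
$$\pi(R)=\frac12\bP\Big(\frac{\rho(R+1)+w_0}{s}\Big)=\exp\Big(-\frac{R^2}{2a}+O(R)\Big).$$
In that case $\xi_u\le0$, and so, for large $R$,
$$Y_u\le\frac{\phi^{m-1}K}{\bP(R)}+\sum_{i\ge1}\phi^ih_{u-i}(w)\le\delta+A_u-H<A_u-\frac H2.$$
By (\ref{apriori}) and $\bP(Z_u)\ge1-G_u(Y_u)$, we conclude that $Z_u\le\theta w/\rho=\theta R+O(\sqrt R)$.

\emph{Step 3: iteration.} Fix $\lambda\in(\theta,1)$ and let $Z_t\le R$. Use Step 2, with $R+1$ in place of $R$, as an attempt at $n=\lceil2R/\pi(R+1)\rceil$ times spaced $\lceil(R+1)^3\rceil$ apart. A time is bad if $Z>R+1$, which by (\ref{mono}) has conditional probability at most $e^{-R}$. By (\ref{trials}), for large $R$ the chain visits $(-\infty,\lambda R-1]$ during these attempts, except with probability $3e^{-R}$. Applying (\ref{mono}) at the first visit, we obtain
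$$\PP(Z_{t+N}>\lambda R\mid\FF_t)\le3e^{-R}+e^{1-\lambda R}\le6e^{-\lambda R}$$
for all $N\ge n\lceil(R+1)^3\rceil=\exp(R^2/(2a)+O(R))$.

Apply this at the levels $R,\lambda R,\lambda^2R,\dots$, as long as they are at least $R_1$. There are $O(\log R)$ levels, and the failure probabilities add up to at most $6\sum_{i\ge0}\exp(-\lambda^{1-i}R_1)$. This is at most $\frac14$ for large $R_1$. Hence $\PP(Z_{t+N}>R_1\mid\FF_t)\le\frac14$ for $N$ as in the statement. Reflection gives the same bound for $Z_{t+N}<-R_1$.
\end{proof}

When the signs are opposite, leaving the tails is much cheaper.

\begin{lemma}\label{opposite}
Let $\phi\ge0\ge\rho$. There are $R_1$, $c>0$ and integers $M(R)=o(R^2)$ with the following property. If $t\ge t_0$ and $|Z_t|\le R$, the chain visits $[-R_1,R_1]$ within $M(R)$ steps with conditional probability at least $c^{M(R)}$.
\end{lemma}

\begin{proof}
Call the step from $t$ to $t+1$ \emph{restoring} if $U_{t+1}\in[\frac14,\frac34]$ and $-\sgn(Z_t)s\varepsilon_{t+1}\in[w_0,w_0+1]$. Its conditional probability is a positive constant. A restoring step from $Z_t=z>0$ has $\xi_{t+1}\le0$, and we claim that
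\begin{equation}\label{rest}
\bP(Z_{t+1})\ge c\,\bP(z),\qquad Z_{t+1}\ge-|\rho|z-C.
\end{equation}
The first bound follows from Lemma \ref{basic}(ii), since $W_{t+1}\le\rho z$ and
$$J(z,\rho z)\ge(\bP(z)-\bP(z+1))\,\bP(1/s)\ge c\,\bP(z).$$
For the second, put $x=|\rho|z+w_0+1$, so that $W_{t+1}\ge-x$. Let $(Z,W)$ be a standard gaussian pair with correlation $\rho$. The independent events $W\in[-x-1,-x]$ and $Z-\rho W\le-w_0-2$ together imply $Z\le z$. So Lemma \ref{basic}(ii) gives $\Phi(Z_{t+1})\ge c\,\bP(x)$, and (\ref{tail}) completes the proof of (\ref{rest}).

All moments are bounded, so $\sup_t|g_t(\pm R)|\le e^{o(R^2)}$. Hence there is $m=m(R)=o(R^2)$, $m\ge1$, with $\phi^m\sup_t|g_t(\pm R)|\le\delta$. Start from $Z_t\in(R_0,R]$ and make restoring steps. As long as $Z>R_0$ we have $Y_{u+1}\le\phi Y_u$, so by Lemma \ref{center} the chain drops to $R_0$ or below within $m$ steps. By (\ref{rest}) and (\ref{tail}), its value just before the drop is at most $R+Cm/R$. Its value just after is therefore at least $-|\rho|R-o(R)$.

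Fix $\lambda\in(|\rho|,1)$. Together with reflection, this shows that for $R\ge R_1$ at most $m(R)$ restoring steps lead from $|Z|\le R$ to $|Z|\le\lambda R$. Take $M(R)=\sum_{i:\lambda^iR\ge R_1}m(\lambda^iR)$, which is $o(R^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Combine Lemma \ref{center}, at level $R_1$, with Lemma \ref{descent} or Lemma \ref{opposite}. For large $R$ and $t\ge t_0$ we obtain
\begin{equation}\label{minor}
\PP(Y_{t+N}\in\cdot\mid\FF_t)\ge p\,\nu_{t+N}\quad\text{on }\{|Z_t|\le R\}.
\end{equation}
In case (a), $N=\exp(R^2/(2a)+O(R))$ and $p$ does not depend on $R$. In case (c), $N=M(R)+n_0$ and $p=e^{-o(R^2)}$.

Run two copies of $(Z_u)_u$ from independent $N(0,1)$ values at time $t+t_0$, and inspect them every $N$ steps. Whenever both lie in $[-R,R]$, (\ref{minor}) allows us to merge them at the next inspection with probability at least $p$. The probability of not having merged bounds the mixing coefficient. Using (\ref{trials}) with $b=4\bP(R)$ and $n=\lceil R^2/p\rceil$, we get
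$$\beta_k\le9e^{-R^2/2}\qquad\text{for }k\ge t_0+N\lceil R^2/p\rceil.$$
In case (a) we may take $R=\sqrt{2a\log k}-C$. In case (c) we may take $R=\sqrt{2q\log k}$, for any $q$ and all large $k$.

Davydov's (1968) inequality $|\operatorname{cov}(Y_t,Y_{t+k})|\le C\beta_k^{1-2/q}\|Y_t\|_q\|Y_{t+k}\|_q$ gives $|\eta_k|\le C_q\beta_k^{1-2/q}$ for every $q>2$. This yields the upper bounds on $\eta_k$. With Proposition \ref{lower}, it also yields (b).
\end{proof}

For the clipped law the autocorrelations can be found up to a factor $1+o(1)$. For large $n$ put
$$r_n=\bP\left(\frac{L+s\,\bP^{-1}\big(1/(\rho^2n)\big)}{|\rho|}\right),\qquad \bar y=\frac L{1-|\phi|}.$$

\begin{proposition}\label{exact}
If $\phi\rho>0$ and $F$ is the gaussian law clipped at $L>0$, then $(r_n)_n$ is regularly varying with index $-a$ and
$$\eta_k\sim(\sgn\phi)^k\,\frac{2\bar y^2}{\bar V^2}\,r_k.$$
In particular, $\sum_k|\eta_k|=\infty$ if $\rho^2>1/2$.
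\end{proposition}

\begin{proof}
We consider the stationary process with $\phi,\rho>0$. The normalization above holds with $x_0=0$, $w_0=L$ and $\delta=L/3$.

\emph{Step 1: runs.} Put $\kappa=\kappa_L$ and $v_n=\Psi_L^n(1)$, so that $v_n\downarrow0$ and $v_{n+1}\sim v_n$. Since $\Phi'(z)/\bP(z)\sim z$, we have $u\kappa'(u)/\kappa(u)\to1/a$ as $u\downarrow0$. So $\kappa$ is regularly varying at $0$, and Karamata's theorem (Bingham et al., 1987) gives $v_n-v_{n+1}\sim s^2v_n\kappa(v_n)$. By the mean value theorem,
$$\frac1{\kappa(v_{n+1})}-\frac1{\kappa(v_n)}\longrightarrow\frac{s^2}a=\rho^2.$$
Hence $v_n\sim\kappa^{-1}(1/(\rho^2n))=r_n$, which is regularly varying with index $-a$.

The probability $\PP(W_{t+1}\ge L\mid\FF_t)$ increases with $Z_t$. So $\PP(E,\xi_{t+1}=L)\le\Psi_L(\PP(E))$ for every $E\in\FF_t$. By induction, and by (\ref{iter}) with $w=L$,
\begin{equation}\label{runs}
\PP(\xi_1=\dots=\xi_n=L)\le v_n\le\PP(D_0\le2\bar y\phi^n).
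\end{equation}

\emph{Step 2: regeneration.} From any $|y|\le\delta$, the transition law dominates $c\nu$, where $\nu$ is uniform on $[-\delta,\delta]$. The splitting construction (Nummelin, 1978) gives a stationary renewal process of regeneration times, which we include in the filtration. At such a time $t$, $Y_t$ has law $\nu$ and is independent of $\FF_{t-1}$. Let $\tau\ge1$ be the first regeneration time after $0$.

By (\ref{minor}), from $|Z_t|\le R$ a regeneration occurs within $N+1$ steps with probability bounded below. Apply (\ref{trials}) as in the previous proof, first with $b=2\bP(R)$ and then, by (\ref{mono}), with $b=2\bP(R)/\bP(|Z_t|)$. We get
\begin{equation}\label{regen}
\PP(\tau>n)\le n^{-a+o(1)},\qquad
\PP(\text{no regeneration in }(t,t+n]\mid\FF_t)\le\frac{n^{-a+o(1)}}{\bP(|Z_t|)}.
\end{equation}

\emph{Step 3: the tail of $\tau$.} Fix $0<d<\bar y-\delta$ and let $E_n=\{\bar y-|Y_n|\le d\phi^n\}$. By (\ref{dist}) and its reflection, on $E_n$ all of $Y_0,\dots,Y_n$ lie within $d$ of the same endpoint $\pm\bar y$. So $E_n\subset\{\tau>n\}$. We claim that
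\begin{equation}\label{tau}
\PP(E_n)\sim\PP(\tau>n)\sim2r_n.
\end{equation}
By (\ref{runs}), $\PP(E_n)\ge2v_{n+i}$ for a fixed integer $i$. It remains to bound $\PP(\tau>n)$ from above.

Call $t$ a \emph{break} if $\xi_t\ne L\sgn(Y_{t-1})$. Suppose that $Y_{t-1}>0$, $|Z_{t-1}|\le\log n$ and $t$ is a break, that is, $W_t<L$. Since $\Phi'(x)/\Phi(x)\le1+|x|$, the conditional probability of $W_t>L-1/n$ is at most $C(\log n)/n$. If $W_t\le L-1/n$, then $\bar y-Y_t\ge1/n$, while $\bar y+Y_t\ge\bar y-L>0$. For large $n$, (\ref{runs}) then gives
$$\bP(|Z_t|)\ge\PP(D_0<1/n)\ge v_{\lceil C\log n\rceil}=n^{-o(1)}.$$
The case $Y_{t-1}<0$ is symmetric.

Fix $\gamma\in(0,\frac12)$, put $m=\lfloor\gamma n\rfloor$, and let $\sigma$ be the first break after time $m$. Conditioning at time $\sigma$ and using (\ref{regen}), we get
$$\PP(\tau>n,\ \sigma\le n-m)\le2n\bP(\log n)+\PP(\tau>m)\Big(\frac{C\log n}n+n^{-a+o(1)}\Big)=o(r_n).$$
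If $\sigma>n-m$, the innovations $\xi_{m+1},\dots,\xi_{n-m}$ are all equal to $L$ or all equal to $-L$. By (\ref{runs}) this has probability at most $2v_{n-2m}\sim2(1-2\gamma)^{-a}r_n$. Letting $\gamma\downarrow0$ proves (\ref{tau}).

\emph{Step 4: the covariance.} The measure $\nu$ and the transition law are invariant under reflection, so $\EE[Y_0Y_k;\tau\le k]=0$. On $E_k$ we have $(\bar y-d)^2\le Y_0Y_k\le\bar y^2$, and $\{\tau>k\}\setminus E_k$ has probability $o(r_k)$. Letting $d\downarrow0$ gives $\EE[Y_0Y_k]\sim2\bar y^2r_k$.
\end{proof}

The clipping level enters only through a constant and a slowly varying factor. For large $L$ the effect is numerically very small, but the exponent is the same.

\section{The infeasible estimator beyond the gaussian case}\label{sec4}

In this section the process is stationary. The OLS estimator is
$$\hat\phi_T=\frac{\sum_{t=2}^TY_tY_{t-1}}{\sum_{t=2}^TY_{t-1}^2}.$$
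The process is ergodic by Theorem \ref{main}, so $\hat\phi_T\to\eta_1=\phi+\operatorname{cov}(Y_0,\xi_1)/\bar V^2$ a.s. The infeasible estimator
$$\tilde\phi_T=\hat\phi_T-\frac{\operatorname{cov}(Y_0,\xi_1)}{\bar V^2}$$
is therefore consistent. For gaussian $F$ with variance $\sigma_\xi^2$ the correction is $\rho\sigma_\xi/\bar V$, and $\tilde\phi_T$ is the stationary form of the estimator of Gobbi and Mulinacci (2017).

\begin{theorem}\label{est}
Let $(Y_t)_t$ be a stationary DI-AR(1) process.
\begin{enumerate}
\item[(a)] If $\phi\rho\le0$ or $\rho^2<1/2$, then for every admissible $F$ there is $\omega^2\in[0,\infty)$ such that $\sqrt T(\tilde\phi_T-\phi)$ converges in distribution to $N(0,\omega^2)$.
\item[(b)] Let $\phi\rho>0$ and $\rho^2>1/2$, and let $F$ be the gaussian law clipped at any $L>0$. Choose integers $b_T$ with $2aT\,r_{b_T}/b_T\to1$. Then $b_T=T^{\rho^2+o(1)}$ and, in distribution,
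$$\frac T{b_T}(\tilde\phi_T-\phi)\longrightarrow\sgn(\phi)\,\frac{(1-|\eta_1|)\bar y^2}{\bar V^2}\,S.$$
Here $|\eta_1|<1$, and $S$ is the stable variable of index $\alpha=1/\rho^2$ with
$$\log\EE e^{iuS}=\int_0^\infty(e^{iux}-1-iux)\,\alpha x^{-\alpha-1}dx.$$
In particular, $\sqrt T\,|\tilde\phi_T-\phi|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{ratio}
\tilde\phi_T-\phi=\frac{\sum_{t=2}^TY_{t-1}(Y_t-\eta_1Y_{t-1})}{\sum_{t=2}^TY_{t-1}^2},
\end{equation}
and the denominator divided by $T$ tends to $\bar V^2$. The terms of the numerator are stationary and centered, with finite moments of all orders.

In case (a), either $a>1$ or the decay of $\beta_k$ is faster than any power. So Theorem \ref{main} gives $\sum_k\beta_k^{1-2/q}<\infty$ for large $q$. This condition and a finite $q$-th moment are the hypotheses of Ibragimov's (1962) central limit theorem, which proves (a).

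In case (b), alternation changes the sign of (\ref{ratio}), so we assume $\phi,\rho>0$. Then $\eta_1\ge0$, as in the proof of Proposition \ref{lower}. Also $\eta_1<1$, since otherwise $Y_1=Y_0$ and the process would not be mixing. As $1+a=\alpha\in(1,2)$, the sequence $r_n/n$ is regularly varying with index $-\alpha$, and so $b_T=T^{\rho^2+o(1)}$. Put
$$f(y)=y\,\EE[Y_1\mid Y_0=y]-\eta_1y^2.$$
The numerator in (\ref{ratio}) differs from $\sum_{t=2}^Tf(Y_{t-1})$ by a martingale with bounded increments, which is $O_{\PP}(\sqrt T)=o_{\PP}(b_T)$. The function $f$ is bounded and $\EE f(Y_0)=0$. As $y\to\pm\bar y$ we have $\PP(\xi_1=\pm L\mid Y_0=y)\to1$, and therefore $f(y)\to f^*=(1-\eta_1)\bar y^2>0$.

The regeneration times cut the path into i.i.d.\ cycles. Let $\ell$ be the length of a cycle, $\mu=\EE\ell$, and $X$ the sum of $f(Y_t)$ over the cycle. By stationarity $\mu<\infty$, $\EE X=\mu\,\EE f(Y_0)=0$ and $\PP(\tau=n)=\PP(\ell\ge n)/\mu$. The last sequence is monotone, so (\ref{tau}) and the monotone density theorem (Bingham et al., 1987, Theorem 1.7.2) give
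\begin{equation}\label{cycle}
\PP(\ell\ge n)\sim2a\mu\,r_n/n.
\end{equation}

For $\gamma>0$, let $M_\gamma$ count the times in the cycle at which $|f(Y_t)-f^*|>\gamma$. At these times $|Z_t|$ is bounded, so by (\ref{minor}) each of them is followed by a regeneration within a fixed number of steps with probability bounded below. Thus $M_\gamma$ has an exponential tail. Moreover $|X-f^*\ell|\le\gamma\ell+CM_\gamma$. Letting $\gamma\downarrow0$ and using (\ref{cycle}), we obtain for every $x>0$
$$\frac T\mu\,\PP(X>f^*b_Tx)\to x^{-\alpha},\qquad \frac T\mu\,\PP(X<-b_Tx)\to0.$$

By the functional limit theorem for centered i.i.d.\ variables with such tails (Skorokhod, 1957), the process $(f^*b_T)^{-1}\sum_{i\le xT/\mu}X_i$, $x\ge0$, converges to a L\'evy process whose value at $x=1$ is $S$. The limit is a.s.\ continuous at $1$, and the number of cycles completed by time $T$ is a.s.\ equivalent to $T/\mu$. The two incomplete cycles have tight lengths by stationarity. Hence $b_T^{-1}\sum_{t=2}^Tf(Y_{t-1})\to f^*S$ in distribution, and (\ref{ratio}) gives the stated limit. The last assertion holds because $S$ has no atom at $0$ and $b_T/\sqrt T\to\infty$.
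\end{proof}

\section{Concluding remarks}\label{sec5}

The geometric decay found by Gobbi and Mulinacci (2017) does not follow from the gaussian copula and $|\phi|<1$ alone. When $\phi\rho>0$, the best exponent of decay valid for all admissible innovations is exactly $(1-\rho^2)/\rho^2$. In that regime, $\rho^2=1/2$ is the threshold for a $\sqrt T$ limit theorem for the infeasible estimator that holds for every stationary DI-AR(1) process.

Some questions remain. Theorem \ref{est} does not cover the boundary $\rho^2=1/2$ with $\phi\rho>0$, nor a non-stationary start. It concerns least squares, and does not exclude faster estimators of other kinds. In Theorem \ref{main}(c) we have not proved a geometric rate. Finally, no saturated law has a bounded density, and we do not know the worst rate among laws that do.

\end{document}
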